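# Convergence of nested iterative methods for all numbers of inner iterations is undecidable

Claude

*Autonomous unpublished manuscript*

**Summary.** A nested iterative method for an M-matrix is known to converge, whatever the numbers of inner iterations, when all its splittings are regular. We show that this sufficient condition cannot be completed to an effective necessary and sufficient one. For methods given by convergent splittings with rational entries, convergence for all numbers of inner iterations is decidable with two stages, equivalent to the Positivity Problem for linear recurrences with three stages, and undecidable with four or more. The lower bounds hold even if the coefficient matrix is a Stieltjes matrix, all inner splittings are regular, and the outer splitting is weak regular and fails to be regular in one arbitrarily small entry. For block two-stage methods for M-matrices the question is undecidable with thirteen blocks. With three stages and regular splittings only, it is also undecidable whether one composite splitting is at least as fast as another for all numbers of inner iterations. In our examples for convergence the spectral radii accumulate at one; convergence that is uniform at every level is shown to be decidable.

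*Subject classifications:* AMS(MOS): 65F10, 03D35; CR: G1.3.

## 1 Introduction

A splitting $A=M_1-N_1$ of a nonsingular matrix turns the system

$$Ax=b \tag{1}$$

into the iteration

$$M_1x_{k+1}=b+N_1x_k. \tag{2}$$

In a two-stage method each system (2) is treated by $p_1$ steps of the iteration given by a second splitting $M_1=M_2-N_2$. If the systems with $M_2$ are treated in turn by $p_2$ steps of a third iteration, and so on, one obtains a nested method. We call $p_1,\dots,p_d$ the *counts* and $d$ the *depth*, so that a method of depth $d$ has $d+1$ stages.

Nichols [14] proved that a two-stage method with convergent splittings converges when the count is large. Lanzkron, Rose and Szyld [11, Corollary 4.7] proved that a nested method with convergent splittings converges for *all* counts if the innermost splitting is weak regular and the others are regular. Their Example 4.4 shows that a weak regular outer splitting does not suffice. Further sufficient conditions were found for H-matrices and for nonstationary and asynchronous methods by Frommer and Szyld [8, 9], and for positive definite matrices in [5, 6].

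For chaotic relaxation, convergence under all schedules has an exact and simple criterion, due to Chazan and Miranker [7]. One might expect the conditions just mentioned to approach a similar criterion for nested methods. We show that from depth three on there is no effective one.

Our examples lie very close to the hypotheses of [11]. All the matrices $A,M_1,M_2,\dots$ are M-matrices, all inner splittings are regular, and the outer splitting is weak regular. The matrix $N_1$ has one negative entry, which can be made as small as desired. We call such methods *almost regular*. In Sect. 3 we prove an embedding theorem which produces them from methods with small splittings of arbitrary sign.

In Sect. 4 we show that convergence for all counts is decidable at depth one and equivalent to the Positivity Problem at depth two. The main result, Theorem 5.3, is that it is undecidable at depth three, for almost regular methods of one fixed order. The matrix $A$ can be taken irreducible and symmetric positive definite, although the $M_l$ are not symmetric in general. Hence every sufficient condition that can be verified by a finite computation misses some of these methods. The examples are marginal in the sense that their spectral radii accumulate at one, and Proposition 5.5 shows that some such feature is unavoidable.

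A similar limit applies within the class of regular splittings. The nested Stein-Rosenberg theorem [11, Theorem 5.3] compares two methods, for all counts, under an entrywise inequality between their splittings. In Sect. 6 we show that the comparison is undecidable at depth two if this inequality fails in one entry. Section 7 treats block methods with a separate count for each block.

We know of no earlier undecidability result for nested iterations. The closest results concern matrix products. Blondel and Tsitsiklis [4] treat products taken in arbitrary order, whereas all our methods are stationary. Bell et al. [2] encode a Diophantine equation in a product of matrix powers with an exponent for each unknown; see also [15] for matrix exponentials. We use that encoding in Sect. 7. It cannot reach depth three, where only two counts are left to carry the whole equation. There we combine Richardson's device [17] of detecting integers by trigonometric functions with a scaling limit of the nested recursion. One count selects a point of a dense sequence in a cube, and the other plays the part of continuous time. The passage from signed to nonnegative matrices in Sect. 3 is a standard one; compare [1, 19].

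## 2 Preliminaries

The matrices and vectors that define a method are rational, and counts are positive integers. Norms are Euclidean or spectral, inequalities between matrices are entrywise, and $\oplus$ is the direct sum. The system (1) enters only through $A$, and we reuse the letters $b$ and $x$.

As in [11], a splitting $A=M-N$ is *convergent* if $\rho(M^{-1}N)<1$, *regular* if $M^{-1}\ge0$ and $N\ge0$, and *weak regular* if $M^{-1}$, $M^{-1}N$ and $NM^{-1}$ are all nonnegative. An *M-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. Given this sign pattern, it is equivalent to require that all eigenvalues have positive real parts. A *Stieltjes matrix* is a symmetric M-matrix. Weak regular splittings of M-matrices are convergent. See [3] for these facts.

**Definition 2.1.** A *nested method of depth* $d\ge1$ is a list of nonsingular matrices $A=M_0,M_1,\dots,M_{d+1}$ such that each splitting $M_{l-1}=M_l-N_l$ is convergent. Systems with $M_{d+1}$ are solved exactly. For $1\le l\le d$, systems with $M_l$ are treated by $p_l$ steps of the method $M_l,\dots,M_{d+1}$, started from the current iterate.

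Put $S_l=M_l^{-1}N_l$. The iteration matrix $T_l$ of the method for $M_{l-1}$ satisfies

$$T_{d+1}=S_{d+1},\qquad T_l=S_l+T_{l+1}^{p_l}(I-S_l); \tag{3}$$

see [11, (16)]. We write $M=M_1$, $N=N_1$, $T=T_1$ and $R=T_2^{p_1}$. Then

$$Q:=(I-R)M^{-1},\qquad T=R+QN=I-QA. \tag{4}$$

A *block method* is a method of depth one in which $M_1$ and $M_2$ are block diagonal and the $i$-th block has its own count $p_i$. For it, (4) holds with $R=\bigoplus_i (S_2)_{ii}^{p_i}$; see [11, Sect. 7]. A method of either kind is *unconditionally convergent* if $\rho(T)<1$ for all counts.

Throughout, we fix a rational $\alpha$ with $19/20\le\alpha<1$ and put $\gamma=1-\alpha^2$. Thus $0<\gamma<1/10$, and $\gamma$ may be arbitrarily small.

**Definition 2.2.** A method is *almost regular* if $M_0,\dots,M_d$ are M-matrices, $M_{d+1}=I$, the matrices $N_2,\dots,N_{d+1}$ are nonnegative, $A=M-N$ is weak regular, and the only negative entry of $N$ is its $(1,1)$ entry, which equals $-\gamma$.

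Adding $\gamma$ to the $(1,1)$ entries of $M_1,\dots,M_{d+1}$ makes all the splittings regular. By [11], the resulting method for the same matrix $A$ is unconditionally convergent.

The constants in our estimates, including those in $O(\cdot)$, never depend on the counts or on the small parameters $\varepsilon$ and $s$. They come from explicit norm bounds. Hence they are computable from the data, as are the thresholds meant by "small".

**Lemma 2.3.** *Let $M_{d+1}=I$.*

(a) *If $N_2,\dots,N_{d+1}\ge0$, then $R\ge0$ and $Q\ge I$.*

(b) *If $N_2,\dots,N_{d+1}$ are $O(\varepsilon)$ and $\varepsilon$ is small, then $T_2$, $R$ and $Q-I$ are $O(\varepsilon)$.*

*Proof.* Put $Q_{d+1}=I$ and $Q_l=(I-T_{l+1}^{p_l})M_l^{-1}$. Then $Q_l=\sum_{j=0}^{p_l-1}T_{l+1}^jQ_{l+1}$ and $T_l=T_{l+1}^{p_l}+Q_lN_l$, and (a) follows by descending induction. In (b) we have $S_l=O(\varepsilon)$ for $l\ge2$, and $\|T_l\|\le\|S_l\|+\|T_{l+1}\|(1+\|S_l\|)$ whenever $\|T_{l+1}\|\le1$. For block methods, argue in each block. □

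**Lemma 2.4.** *From a rational matrix $X$ with $\rho(X)<1$ one can compute $\delta>0$, $K$ and $\theta<1$ such that $\|Y^j\|\le K\theta^j$ for all $j$ whenever $\|Y-X\|\le\delta$.*

*Proof.* Find $i$ with $\|X^i\|<1/4$, and then $\delta$ with $(\|X\|+\delta)^i-\|X\|^i<1/4$. Then $\|Y^i\|<1/2$. □

**Lemma 2.5.** (a) *A rational linear combination of functions $\prod_{i=1}^k p_i^{e_i}\beta_i^{p_i}$, with integers $e_i\ge0$ and rational $\beta_i$, can be written as $a^TZ_k^{p_k}\cdots Z_1^{p_1}b$ with rational $a,b,Z_i$.*

(b) *Let $\cos\theta_k$ and $\sin\theta_k$ be rational for $0\le k\le m$. A matrix whose entries are rational polynomials in $\cos x\theta_0,\dots,\cos x\theta_m$ can be written, for integers $x\ge1$, as $C\Omega^xE$ with $C,\Omega,E$ rational and $\Omega$ orthogonal.*

*Both constructions are effective, and the sizes depend only on the monomials allowed, not on their coefficients.*

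*Proof.* Constants, $p_i$, $\beta^{p_i}$ and $\cos x\theta$ are represented by matrices of order at most two. Kronecker products represent products, and direct sums represent linear combinations. In (b), sum over the entries of the matrix. □

We use three further pieces of background.

*The Schur-Cohn criterion* [12]. For a real matrix $T$ of given order, $\rho(T)<1$ holds if and only if finitely many explicit integer polynomials in the entries of $T$ are positive.

*Hilbert's tenth problem.* For $m=11$ and some fixed $\kappa\ge1$, no algorithm decides whether a nonzero $f\in\mathbb Z[u_1,\dots,u_m]$ of degree at most $\kappa$ has an integer zero. This is the Davis-Putnam-Robinson-Matiyasevich theorem [13], with the number of unknowns due to Sun [18]. Since a zero can be found by search, the polynomials without one do not form a recursively enumerable set. Below, $f$ always denotes a polynomial with these $m$ and $\kappa$.

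*The Positivity Problem* asks whether all terms of a given integer linear recurrence sequence are nonnegative. It is decidable up to order five [16], and a recent preprint [20] treats recurrences with simple roots. To our knowledge the general case is open. We use only its definition.

## 3 Embedding theorem

We start from a method of order two that is on the boundary of convergence for one count.

**Example 3.1.** Let $\beta=\alpha-\frac12$, $M_2=I$, and

$$A_*=\begin{bmatrix}1+\gamma&-\alpha\\-\alpha&1\end{bmatrix},\qquad M_*=\begin{bmatrix}1&-\frac12\\-\frac12&1\end{bmatrix},\qquad M_*-A_*=\begin{bmatrix}-\gamma&\beta\\ \beta&0\end{bmatrix}.$$

The eigenvalues of $A_*$ are $2$ and $\gamma$. With one inner iteration, $Q=I$ and $T=I-A_*$ has the eigenvalues $-1$ and $1-\gamma$. The matrix $M_*^{-1}$, and the matrix $Q$ for any count $p\ge2$, have the form $\begin{bmatrix}q_0&q_1\\q_1&q_0\end{bmatrix}$ with $1\le q_0\le\frac43$ and $\frac12\le q_1\le\frac23$. Since $\gamma<1/10$ and $\beta\ge9/20$, every such matrix maps $(-\gamma,\beta)^T$ to a positive vector.

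We now attach a second method, which decides whether the eigenvalue $-1$ moves into the unit disc or out of it.

**Theorem 3.2 (Embedding Theorem).** *Given $n$ and $d$, one can compute a rational $\varepsilon>0$ with the following property. Let $\hat A,\hat M_1,\dots,\hat M_{d+1}=I$ be a nested method of order $n$ in which all entries of all $\hat N_l$ have modulus less than $\varepsilon$. Let $a,b\in\mathbb Q^n$ and $c\in\mathbb Q$, and define the following function of the counts:*

$$\Psi=c-a^T(2\hat Q^{-1}-\hat A)^{-1}b.$$

*Then one can construct an almost regular method of depth $d$ and order $2n+3$ such that:*

(a) *if $p_1\ge2$, then $\rho(T)<1$;*

(b) *if $p_1=1$, then $1-\rho(T)$ has the sign of $\Psi$;*

(c) *if $\hat A$ is symmetric and $a=b\ne0$, then $A$ is an irreducible Stieltjes matrix.*

*The same holds for block methods. In that case the new method has one additional block, whose count takes the place of $p_1$ in* (a) *and* (b).

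*Proof.* Replacing $(a,b,c)$ by $(\sigma a,\sigma b,\sigma^2c)$ with $\sigma>0$, we may assume that $\|a\|,\|b\|,|c|\le\varepsilon$.

Let $Y_l$ have all entries equal to $\varepsilon$, except that in the block case $Y_2$ vanishes outside the diagonal blocks. Define a method of order $2n$ by

$$N_l^\sharp=\frac12\begin{bmatrix}Y_l+\hat N_l&Y_l-\hat N_l\\Y_l-\hat N_l&Y_l+\hat N_l\end{bmatrix}\ge0,\qquad M_l^\sharp=I-\sum_{j>l}N_j^\sharp,\qquad A^\sharp=M_0^\sharp. \tag{5}$$

In the block case the two copies of each old block form one block. With $\Delta=[\,I\ \ {-I}\,]$ we have $\Delta N_l^\sharp=\hat N_l\Delta$. This relation is preserved by sums, products and inverses, so

$$\Delta A^\sharp=\hat A\Delta,\qquad \Delta R^\sharp=\hat R\Delta,\qquad \Delta Q^\sharp=\hat Q\Delta. \tag{6}$$

For a vector $a$ with positive and negative parts $a^+,a^-\ge0$, put $a^\sharp=\binom{a^+}{a^-}$ and $a^\flat=\binom{a^-}{a^+}$. Then $a^\sharp-a^\flat=\Delta^Ta$ and $\Delta a^\sharp=a$.

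The new method is given by $M_1=M_*\oplus1\oplus M_1^\sharp$, by $M_l=I_3\oplus M_l^\sharp$ for $l\ge2$, and by $A=M_1-N$, where

$$N=\begin{bmatrix}-\gamma&\beta&0&0\\ \beta&\varepsilon^2(1+2c)&\varepsilon&\varepsilon a^{\sharp T}\\0&\varepsilon&0&a^{\flat T}\\0&\varepsilon b^\sharp&b^\flat&N_1^\sharp+b^\flat a^{\flat T}\end{bmatrix}.$$

In the block case the first three unknowns form the additional block.

The off-diagonal entries of $A$ are nonpositive and $A=(A_*\oplus I)+O(\varepsilon)$. So $A$ is an M-matrix for small $\varepsilon$, and the same argument applies to each $M_l$. The matrices $N_2,\dots,N_{d+1}$ are nonnegative. All columns of $N$ except the first are nonnegative, and $M^{-1}$ maps the first to a nonnegative vector by Example 3.1. Thus $M^{-1}N\ge0$. The same argument for rows gives $NM^{-1}\ge0$. Hence the method is almost regular.

Since $\sum_l\hat N_l=I-\hat A$, the matrix $A^\sharp$ is symmetric when $\hat A$ is. All entries of $N_1^\sharp$ are positive. Part (c) can now be read off from $N$.

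Let $p_1\ge2$. Example 3.1 and Lemma 2.3(a) give $T=R+QN\ge0$ and $Q\ge I$. For the positive vector $w=A^{-1}\mathbf 1$ we get $Tw=w-Q\mathbf 1\le w-\mathbf 1$, which proves (a).

Let $p_1=1$. Then $Q=I_3\oplus Q^\sharp=I+O(\varepsilon)$. For small $\varepsilon$, the matrix $T$ is at distance less than $\gamma$ from the symmetric matrix $(I-A_*)\oplus0$. By the Bauer-Fike theorem and continuity, $T$ has exactly one eigenvalue $\lambda$ in the open disc of radius $\gamma$ about $-1$, and $\lambda$ is therefore real. The other eigenvalues lie in the open discs of radius $\gamma$ about $0$ and $1-\gamma$, so they have modulus less than one. It follows that $1-\rho(T)$, $1+\lambda$ and $\det(I+T)$ have the same sign.

Put $W^\sharp=2(Q^\sharp)^{-1}-A^\sharp=I+O(\varepsilon)$. We have $I+T=Q(2Q^{-1}-A)$ and

$$2Q^{-1}-A=\begin{bmatrix}\alpha^2&\alpha&0&0\\ \alpha&1+\varepsilon^2(1+2c)&\varepsilon&\varepsilon a^{\sharp T}\\0&\varepsilon&1&a^{\flat T}\\0&\varepsilon b^\sharp&b^\flat&W^\sharp+b^\flat a^{\flat T}\end{bmatrix}.$$

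Eliminate the first and third unknowns, and then use (6) and $\Delta\Delta^T=2I$. This gives

$$\det(2Q^{-1}-A)=\alpha^2\det\begin{bmatrix}2c\varepsilon^2&\varepsilon a^T\Delta\\ \varepsilon\Delta^Tb&W^\sharp\end{bmatrix}=2\alpha^2\varepsilon^2\,\Psi\det W^\sharp .$$

Since $\det Q$ and $\det W^\sharp$ are positive, (b) follows. □

The following notion describes the input for our applications of the theorem. Note that $R=T_2^{p_1}$ depends on $M_1,\dots,M_{d+1}$ and on $d$ counts, but not on $A$.

**Definition 3.3.** A *test of depth $d$ and order $n$* consists of vectors $a,b\in\mathbb Q^n$ and, for all small rational $s>0$, computable rational matrices $M_1,\dots,M_{d+1}$ with $M_l=I+O(s)$ and $M_{d+1}=I$. It is *positive* if $a^TRb\ge(s/2)^{p_1}$ for all small $s$ and all counts. It is *negative* if for each small $s$ there are counts with $a^TRb\le-(s/2)^{p_1}$.

By Lemma 2.3(b), $\|R\|\le(K_0s)^{p_1}$ for some $K_0$. Hence, for any given constant $K$ and all small $s$,

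$$K\|R\|^2<(s/2)^{p_1}\quad\text{for all counts}. \tag{7}$$

One may append to a test an *idle* unknown, on which all $M_l$ equal $1$. Since $R$ vanishes on it, the new components of $a$ and $b$ do not affect $a^TRb$.

**Corollary 3.4.** *From a test of depth $d$ and order $n$ one can construct an almost regular method of depth $d+1$ and order $2n+5$ for an irreducible Stieltjes matrix. If the test is positive, the method is unconditionally convergent. If the test is negative, then $\rho(T)>1$ for some counts.*

*Proof.* Append an idle unknown, and put $M=M_1$, $W=2M-I$, $\tilde a^T=a^TM^{-1}W$ and $\tilde b=Wb$. Choose the new components of $b$ and $a$ so that $\tilde b=\binom{b'}{1}$ and $\tilde a^T\tilde b=1$. They are bounded as $s\to0$.

Let $V$ be the square matrix consisting of the rows $[\,I\ \ {-b'}\,]$ followed by the row $\tilde a^T$. Then $\det V=1$, so $V$ and $V^{-1}$ are bounded as $s\to0$. If $e$ is the last unit vector, then $V\tilde b=e$ and $e^TV=\tilde a^T$.

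For small $s$, apply Theorem 3.2 to the method

$$\hat A=I,\quad VM_1V^{-1},\quad VM_1V^{-1},\quad VM_2V^{-1},\ \dots,\ VM_{d+1}V^{-1}=I,$$

with both vectors equal to $e$ and with $c=\tilde a^TW^{-1}\tilde b$. Suppose that its first count is $1$, and take the remaining counts as those of the test. Then $\hat Q=V(I-R)M^{-1}V^{-1}$ by (3) and (4). Since $2M(I-R)^{-1}-I=W+2MR+O(\|R\|^2)$, we obtain

$$\Psi=2\tilde a^TW^{-1}MRW^{-1}\tilde b+O(\|R\|^2)=2a^TRb+O(\|R\|^2).$$

The assertions follow from (7). □

## 4 Convergence of two-stage and three-stage iterations

Part (a) of the next theorem is an effective form of the result of Nichols [14]. Two decision problems are called equivalent if each can be solved with an oracle for the other.

**Theorem 4.1.** (a) *Unconditional convergence is decidable for methods of depth one.*

(b) *For methods of depth two it is equivalent to the Positivity Problem. This remains true for almost regular methods for irreducible Stieltjes matrices.*

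*Proof.* (a) Here $T=S_1+S_2^{p_1}(I-S_1)$. Lemma 2.4, applied to $S_2$ and to $S_1$, yields a computable bound beyond which $\rho(T)<1$. The remaining counts are checked by the Schur-Cohn criterion.

(b) In the same way one computes $x_0$, $K$ and $\theta<1$ with $\|T_2^j\|\le K\theta^j$ for all $j$ and all $p_2\ge x_0$. One then computes $y_0$ such that $\rho(T)<1$ if $p_1\ge y_0$ and $p_2\ge x_0$. The remaining pairs lie on finitely many lines, on each of which one count is fixed.

On such a line the entries of $T$ are polynomials in the entries of $X^p$, where $X$ is a fixed rational matrix and $p$ is the free count. Each Schur-Cohn polynomial is therefore a computable rational linear recurrence sequence $w_p$. For a suitable positive integer $h$, the sequence $h^{p+1}w_p-1$ is an integer linear recurrence sequence. It is nonnegative exactly when $w_p>0$. So finitely many instances of the Positivity Problem settle the question.

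Conversely, let $(u_p)_{p\ge0}$ be an integer linear recurrence sequence. After checking $u_0$, write $2u_p+1=a^TZ^pb$, and take the test $M_1=I-sZ$, $M_2=I$. Then $a^TRb=s^{p_1}(2u_{p_1}+1)$. The test is positive if $u_p\ge0$ for all $p\ge1$, and negative otherwise. Apply Corollary 3.4. □

## 5 Convergence of four-stage iterations

In this section we construct a test of depth two from a Diophantine equation. The first step, which follows the idea of Richardson [17], replaces the integer unknowns by real ones. Let $\mathcal C=[-1,1]^{m+1}$, with coordinates $v=(v_0,\dots,v_m)$.

**Lemma 5.1.** *From $f$ one can compute rational vectors $a_0,b_0$ and a square matrix $B(v)$ of rational polynomials, with $\|B(v)\|\le\frac14$ on $\mathcal C$, such that*

$$\Phi(t,v)=a_0^Te^{tB(v)}b_0$$

*takes a negative value on $[0,\infty)\times\mathcal C$ if and only if $f$ has an integer zero. The order $r$ of $B$ depends only on $m$, and its entries have degree at most $2\kappa+4$.*

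*Proof.* Let $|f|$ be the sum of the moduli of the coefficients of $f$, and put $\eta=(2^{\kappa+1}\kappa|f|)^{-1}$. Let $\tilde f(v)=v_0^\kappa f(v_1/v_0,\dots,v_m/v_0)$, which is a polynomial. Define

$$\Phi(t,v)=\frac2{\eta^2}\sum_{k=0}^m(1-\cos tv_k)+(tv_0)^2\Big[\tilde f(v)^2+v_0^{2\kappa}\big((tv_0-6)^2-\tfrac14\big)\Big].$$

If $f(z)=0$ with $z\in\mathbb Z^m$, take $v_0=1/(1+\max|z_k|)$, $v_k=z_kv_0$ and $t=2\pi/v_0$. Then $\Phi<0$, because $(2\pi-6)^2<\frac14$.

Suppose conversely that $\Phi(t,v)<0$. The square bracket is then negative. Hence $|tv_0-6|<\frac12$, $v_0>0$, and $|f(u)|<\frac12$ for $u_k=v_k/v_0$. Write $tv_k=2\pi(z_k+\delta_k)$ with $z_k\in\mathbb Z$ and $|\delta_k|\le\frac12$. Then $z_0=1$. Since $1-\cos2\pi\delta_k\ge8\delta_k^2$,

$$16\,\delta_k^2/\eta^2<\tfrac14(6.5)^2v_0^{2\kappa},\qquad\text{so}\qquad|\delta_k|<\eta v_0^\kappa .$$

From $u_k(1+\delta_0)=z_k+\delta_k$ and $|u_k|\le1/v_0$ we get $|z_k-u_k|\le2\eta v_0^{\kappa-1}\le1$. Thus $u$ and $z=(z_1,\dots,z_m)$ lie in $[-2/v_0,2/v_0]^m$. On this cube $\sum_k|\partial_kf|\le\kappa|f|(2/v_0)^{\kappa-1}$, and therefore

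$$|f(z)-f(u)|\le2^\kappa\kappa|f|\eta=\tfrac12 .$$

The integer $f(z)$ has modulus less than one, so it is zero.

It remains to write $\Phi$ as stated. It is a rational linear combination of $1$, of the functions $\cos tv_k$, and of three terms $g_j(v)t^j$, $j=2,3,4$, with polynomials $g_j$. Each of these is an entry of some $e^{tB'}$. We take for $B'$, respectively, the scalar $0$, the matrix $\begin{bmatrix}0&v_k\\-v_k&0\end{bmatrix}$, and the matrix of order $j+1$ with superdiagonal $(j!\,g_j,1,\dots,1)$ and zeros elsewhere. Let $B$ be the direct sum. Dividing $B$ by a large integer gives the bound on its norm and merely rescales $t$. □

The second step shows that two counts suffice to explore all of $[0,\infty)\times\mathcal C$.

**Lemma 5.2.** *From $f$ one can construct a test of depth two, of order depending only on $m$ and $\kappa$, which is negative if $f$ has an integer zero and positive otherwise.*

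*Proof.* Write $y=p_1$ and $x=p_2$. Given matrices $H$ and $S$ of size $O(s)$, put $M_3=I$, $M_2=I-H$ and $M_1=(I-H)(I-S)$. By (3),

$$R=\big(S+H^x(I-S)\big)^y. \tag{8}$$

We shall take $(H,S)$ to be the direct sum of three pairs.

*Part 1: a dense sequence.* Choose $m+1$ distinct primes congruent to $1$ modulo $4$, and write them as $g_k^2+h_k^2$. Put $e^{i\theta_k}=(g_k+ih_k)/(g_k-ih_k)$. By unique factorization in $\mathbb Z[i]$, no nontrivial product of integer powers of these numbers equals $1$. Kronecker's theorem [10] then shows that every tail of the sequence

$$v(x)=(\cos x\theta_0,\dots,\cos x\theta_m),\qquad x=1,2,\dots,$$

is dense in $\mathcal C$. By Lemma 2.5(b), $B(v(x))=C\Omega^xE$. Define

$$Z=\begin{bmatrix}C\\I-EC\end{bmatrix}\Omega\begin{bmatrix}E&I\end{bmatrix}.$$

The last factor times the first is the identity. Hence, for $x\ge1$, the power $Z^x$ is obtained by replacing $\Omega$ by $\Omega^x$. In particular the powers of $Z$ are bounded, and the leading $r\times r$ block of $Z^x$ is $B(v(x))$.

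*Part 2: the scaling limit.* The first pair is $H_0=s^2Z$, $S_0=s(I_r\oplus0)$. Put $\tau=(1-s)s^{2x-1}\le s$ and $B=B(v(x))$. For $s\le\frac12$,

$$X:=S_0+H_0^x(I-S_0)=s\begin{bmatrix}I+\tau B&\tau F_{12}\\ \tau F_{21}&\tau F_{22}\end{bmatrix},\qquad\|F_{ij}\|\le K,$$

where $K\ge1$ is independent of $s$ and $x$. Assume that $s\le1/(4K^2)$, and write $s^{-j}X^j\binom{b_0}{0}=\binom{\xi_j}{\zeta_j}$. We claim that

$$\|\xi_j\|\le\|b_0\|(1+\tau)^j,\qquad\|\zeta_j\|\le2K\tau\|b_0\|(1+\tau)^j .$$

This follows by induction on $j$ from $1+\tau/4+2K^2\tau^2\le1+\tau$ and $K\tau(1+2K\tau)\le2K\tau$. Since $\|e^{\tau B}-I-\tau B\|\le\tau^2$, we deduce that

$$\|\xi_{j+1}-e^{\tau B}\xi_j\|\le3K^2\|b_0\|\tau^2(1+\tau)^j .$$

Also $\|e^{\tau B}\|\le1+\tau/2$. Summing these errors gives

$$\|\xi_y-e^{y\tau B}b_0\|\le3K^2\|b_0\|\tau^2\sum_{j=0}^{y-1}(1+\tfrac\tau2)^{y-1-j}(1+\tau)^j\le6K^2\|b_0\|\,\tau(1+\tau)^y .$$

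Hence there is a rational $K_1$, independent of $s$, such that for all $x,y\ge1$,

$$|a_0^T\xi_y-\Phi(y\tau,v(x))|\le K_1\tau(1+\tau)^{y-1}. \tag{9}$$

*Part 3: fixing the sign of the error.* The bound (9) is unbounded in $y$, but it is itself generated exactly by the recursion (8). For the second pair take

$$H'=s^2\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad S'=\begin{bmatrix}0&0\\0&s\end{bmatrix},\qquad\text{so that}\qquad S'+H'^{\,x}(I-S')=s\begin{bmatrix}0&\tau\\0&1+\tau\end{bmatrix}.$$

The $(1,2)$ entry of the $y$-th power of this matrix is $s^y\tau(1+\tau)^{y-1}$. The third pair is scalar, with $H''=0$ and $S''=s/2$.

Partitioned according to the three pairs, let $a^T=(a_0^T,0\mid K_1,0\mid1)$ and $b^T=(b_0^T,0\mid0,1\mid1)$. By (9),

$$s^{-y}a^TRb=\Phi(y\tau,v(x))+2^{-y}+\omega,\qquad0\le\omega\le2K_1\tau(1+\tau)^{y-1}. \tag{10}$$

If $f$ has no integer zero, then $\Phi\ge0$ and the test is positive.

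Otherwise $\Phi(t^*,v^*)<0$ for some $t^*>0$ and $v^*\in\mathcal C$. Fix $s$, let $x\to\infty$ along a sequence with $v(x)\to v^*$, and take $y=\lceil t^*/\tau\rceil$. Then $\tau\to0$, $y\to\infty$, $y\tau\to t^*$ and $\omega\to0$. The right side of (10) tends to $\Phi(t^*,v^*)$, so it is eventually less than $-2^{-y}$. Thus the test is negative. □

**Theorem 5.3.** *There is an integer $n_0$, independent of $\gamma$, such that the following holds for every $d\ge3$. No algorithm decides whether an almost regular method of depth $d$, for an irreducible Stieltjes matrix of order $n_0$, is unconditionally convergent. Moreover, the unconditionally convergent methods in this class do not form a recursively enumerable set.*

*Proof.* Lemma 5.2 and Corollary 3.4 produce from $f$ a method of depth three and fixed order in this class. It is unconditionally convergent if and only if $f$ has no integer zero. For $d>3$, append copies of $I$ to the list of matrices. By (3) this does not change $T$. □

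**Corollary 5.4.** *In the class of Theorem 5.3 the following hold.*

(a) *Let a sufficient condition for unconditional convergence be such that some algorithm confirms it exactly when it holds. Then some unconditionally convergent method does not satisfy it.*

(b) *There is no computable function $\nu$ of the matrices such that convergence for all counts not exceeding $\nu$ implies unconditional convergence.*

*Proof.* If (a) failed, the unconditionally convergent methods would be recursively enumerable. If (b) failed, the Schur-Cohn criterion would decide unconditional convergence. □

For the methods just constructed, $\rho(T)\to1$ when $p_1=1$ and $p_2\to\infty$, because then $\Psi\to0$. Call a nested method *uniformly convergent* if, for each $l$, the supremum of $\rho(T_l)$ over all counts is less than one. This stronger property does have an effective criterion.

**Proposition 5.5.** *Uniform convergence is decidable for nested methods of every depth.*

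*Proof.* Admit the count $\infty$, reading $T_{l+1}^\infty$ as $0$ in (3). We proceed downwards in $l$. At each level we either find that $\sup\rho(T_l)\ge1$, or compute $K$ and $\theta<1$ such that $\|T_j^i\|\le K\theta^i$ for all $j\ge l$, all $i$ and all counts, finite or not. Lemma 2.4 does this for $l=d+1$.

Suppose that it has been done for $l+1$. For a vector $P$ of counts, let $P^{(p)}$ result from replacing each count that is at least $p$ by $\infty$. Two values $X,Y$ of the same $T_j$, with $j>l$, satisfy

$$\|X^i-Y^i\|\le K^2i\theta^{i-1}\|X-Y\|\le\frac{K^2}{1-\theta}\|X-Y\|.$$

Hence (3) gives $\|T_l(P)-T_l(P^{(p)})\|\le K'\theta^p$ with a computable $K'$. In particular $T_l$ is continuous on the compact space $\{1,2,\dots,\infty\}^d$.

For $p=1,2,\dots$ examine the finitely many rational matrices $X=T_l(P^{(p)})$. If one has $\rho(X)\ge1$, stop; by continuity, the supremum over finite counts is at least one. Stop also if there is $i\le p$ such that all of them satisfy

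$$\|X^i\|+(\|X\|+K'\theta^p)^i-\|X\|^i<\tfrac12 .$$

In that case $\|T_l(P)^i\|<\frac12$ for all $P$, which yields the new $K$ and $\theta$.

If the first event never occurs, then $\rho(T_l(P))<1$ on the whole compact space. By Lemma 2.4 and compactness, there is then an $i$ with $\|T_l(P)^i\|<\frac14$ for all $P$. So the second event occurs for large $p$. □

## 6 Comparison of composite splittings

In a composite splitting $A=M-U-L$, the matrix $U$ acts on the old iterate and $L$ on the new one, as in the block Gauss-Seidel method. The composite splitting is *convergent regular* if the splitting $M-L$ and the splitting $A=(M-L)-U$ are both convergent and regular. With $R$ and $Q$ as before, the iteration matrix is

$$T=(I-QL)^{-1}(R+QU);$$

see [11, (13)]. Consider two such composite splittings $A=M-U-L=M-\hat U-\hat L$ with the same regular inner splittings. By [11, Theorem 5.3], $L\ge\hat L$ implies $\rho(T)\le\rho(\hat T)$ for all counts.

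**Theorem 6.1.** *Consider such pairs for M-matrices, in which $L$ and $\hat L$ have one nonzero entry each and $\rho(T),\rho(\hat T)\in[\frac12,\frac34]$ for all counts. At every depth $d\ge2$ it is undecidable, for matrices of one fixed order, whether $\rho(T)\le\rho(\hat T)$ for all counts. At depth one the Positivity Problem reduces to this question.*

*Proof.* Start from a test $M_1,\dots,M_{d+1},a,b$, with matrices $R$ and $Q$. By appending an idle unknown, arrange that $a^Tb=0$. Put $g=M_1b$, so that $Qg=(I-R)b$. Apply (5) to $N_2,\dots,N_{d+1}$ with $\varepsilon=O(s)$, and use $I_3\oplus M_l^\sharp$, $l\ge1$, as the matrices of the new method. Let

$$U+L=\hat U+\hat L=\begin{bmatrix}\frac12&1&1&0\\0&0&0&s\,a^{\sharp T}\\0&0&0&s\,a^{\flat T}\\g^\sharp&0&0&0\end{bmatrix},\qquad L=e_1e_2^T,\qquad\hat L=e_1e_3^T,$$

and $A=(I_3\oplus M_1^\sharp)-U-L$. The matrix $I-A$ is nonnegative, and it is within $O(s)$ of a fixed matrix with eigenvalues $\frac12$ and $0$. By Lemma 2.4, $A$ is an M-matrix for small $s$. So are $A+U$ and $A+\hat U$, which dominate $A$ and have nonpositive off-diagonal entries. Hence both composite splittings are convergent regular. Also $T,\hat T\ge0$.

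For real $\lambda\ge\frac12$ put

$$\varphi^\sharp(\lambda)=s\,a^{\sharp T}(\lambda I-R^\sharp)^{-1}Q^\sharp g^\sharp,\qquad\varphi^\flat(\lambda)=s\,a^{\flat T}(\lambda I-R^\sharp)^{-1}Q^\sharp g^\sharp .$$

By Lemma 2.3 these functions are nonnegative, nonincreasing and $O(s)$. Eliminate all unknowns but the first from the eigenvalue equations. This shows that $\lambda\ge\frac12$ is an eigenvalue of $T$, or of $\hat T$, exactly when, respectively,

$$\lambda=h(\lambda):=\tfrac12+\varphi^\sharp+\varphi^\flat/\lambda,\qquad\text{or}\qquad\lambda=\hat h(\lambda):=\tfrac12+\varphi^\sharp/\lambda+\varphi^\flat .$$

Each equation has exactly one root in $[\frac12,\infty)$, and for small $s$ it is at most $\frac34$. By the Perron-Frobenius theorem the two roots are $\rho(T)$ and $\rho(\hat T)$.

We have $\hat h-h=(1/\lambda-1)(\varphi^\sharp-\varphi^\flat)$. By (6) and $a^Tb=0$,

$$\varphi^\sharp-\varphi^\flat=s\,a^T(\lambda I-R)^{-1}(I-R)b=\frac{s(1-\lambda)}{\lambda^2}\big(a^TRb+O(\|R\|^2)\big)$$

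uniformly on $[\frac12,\frac34]$. By (7), a positive test gives $\rho(T)<\rho(\hat T)$ for all counts, while a negative test gives $\rho(T)>\rho(\hat T)$ for some counts. Now use the test of Lemma 5.2, padded with copies of $I$ if $d>2$, or the test in the proof of Theorem 4.1 if $d=1$. □

## 7 Block iterative methods

We return to convergence. When each diagonal block has its own count, two stages already suffice for undecidability. Here the M-matrix $A$ is not required to be symmetric.

**Theorem 7.1.** *For block methods with two blocks, unconditional convergence is equivalent to the Positivity Problem. For each $q\ge13$ it is undecidable for block methods with $q$ blocks. Both statements remain true for almost regular methods.*

*Proof.* With two blocks, $T=S_1+R(I-S_1)$ is convergent once both counts exceed a computable bound. The remaining lines reduce to the Positivity Problem as in Theorem 4.1.

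For the lower bounds, let $Z_1,\dots,Z_k$ be square matrices of the same order, and let $a_0,b_0$ be vectors. Put $\Gamma=[\,I\ \ I\,]$ and $\Delta=[\,I\ \ {-I}\,]$. Define a method with $k$ blocks as follows. Let $\hat M_2=I$, and let $\hat M_1$ have the diagonal blocks $D_i=(I-sZ_i)\oplus I$. The only nonzero blocks of $\hat N_1$ are $sD_{i+1}\Delta^T\Gamma$, in the positions $(i+1,i)$.

Let $b$ equal $D_1\Delta^Tb_0$ in the first block and vanish elsewhere. Let $a$ equal $\Gamma^Ta_0$ in the last block and vanish elsewhere, and let $c=0$. For small $s$, Theorem 3.2 gives an almost regular method with $k+1$ blocks. It is unconditionally convergent if and only if $\Psi>0$ for all $P=(p_1,\dots,p_k)$.

Put $X_i=(sZ_i)^{p_i}$ and $R_i=X_i\oplus0$. The matrix $2\hat Q^{-1}-\hat A$ is block lower bidiagonal. Its subdiagonal is that of $\hat N_1$, and its diagonal blocks $W_i=D_i(I+R_i)(I-R_i)^{-1}$ satisfy

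$$\Gamma W_i^{-1}D_i\Delta^T=(I-X_i)(I+X_i)^{-1}-I=-2X_i(I+X_i)^{-1}.$$

Forward substitution gives

$$\Psi=2^ks^{k-1}\,a_0^TX_k(I+X_k)^{-1}\cdots X_1(I+X_1)^{-1}b_0. \tag{11}$$

For two blocks take $k=1$ and $a_0^TZ_1^pb_0=2u_p+1$. By (7), $\Psi$ has the sign of $2u_{p_1}+1$. This reduces the Positivity Problem to our question.

For thirteen blocks take $k=m+1=12$ and $w(P)=(p_1\cdots p_k)^{2\kappa}$. By Lemma 2.5(a) we can arrange that

$$a_0^TZ_k^{p_k}\cdots Z_1^{p_1}b_0=G(P):=2f(p_1-p_k,\dots,p_m-p_k)^2-1+w(P)\sum_{i=1}^k2^{-p_i}.$$

Then $|G(P)|\le Kw(P)$ for some $K$. Expanding the inverses in (11), we find that $\Psi$ is a positive multiple of

$$\sum_{j_1,\dots,j_k\ge1}G(j_1p_1,\dots,j_kp_k)\prod_{i=1}^k(-s^{p_i})^{j_i-1}.$$

The term with all $j_i=1$ is $G(P)$. For small $s$, the moduli of the other terms sum to at most

$$Kw(P)\Big[\prod_{i=1}^k\Big(1+\sum_{j\ge2}j^{2\kappa}s^{(j-1)p_i}\Big)-1\Big]\le K'w(P)\sum_is^{p_i}\le w(P)\sum_i2^{-p_i}.$$

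So $\Psi$ has the sign of

$$2f(p_1-p_k,\dots,p_m-p_k)^2-1+\omega,\qquad0\le\omega\le2w(P)\sum_i2^{-p_i}.$$

If $f$ has no integer zero, this is at least $1$ for all $P$. If $f(z)=0$, put $p_i=z_i+p_k$ for $i\le m$ and let $p_k\to\infty$. The expression then tends to $-1$. Thus the method is unconditionally convergent if and only if $f$ has no integer zero. For $q>13$, append scalar blocks with $A=M_1=M_2=1$. □
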